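# Vanishing stepsizes and loss of convergence for the damped Newton method at generic corank-one solutions of multiplicity at least four

Claude

*Autonomous unpublished manuscript*

**Abstract** Near a 2-regular singular solution of a nonlinear equation, the Newton method with the Armijo linesearch is known to take unit steps eventually and to converge linearly, from an asymptotically dense starlike set. We show that the picture is reversed at solutions of corank one and finite multiplicity $m\ge4$, under one generic condition on the second derivative. Apart from exceptional runs, which reduce the residual quadratically infinitely often, every run converging to such a solution has stepsizes tending to zero. For the usual linesearch parameters, its error has exact order $k^{-1/(m-3)}$, and it obeys a sign condition that for odd $m$ may be impossible to satisfy. For analytic systems in the plane, and for an open class of analytic systems in each higher dimension, exceptional runs start from a null set. Consequently, a solution can survive all small perturbations and yet be found from almost no starting point. This happens for a polynomial system on which both the pure Newton method and the Newton flow converge from large sets. We also exhibit a 2-regular solution for which the stepsizes tend to zero from a set of starting points of density one at infinity.

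**Keywords** Nonlinear equation · damped Newton method · Armijo linesearch · critical solution · multiplicity · Maratos effect · sublinear convergence

**Mathematics Subject Classification** 65H10

## 1 Introduction

We study the damped Newton method for the equation

$$\Phi(u)=0, \tag{1}$$

with an infinitely differentiable mapping $\Phi:\mathbb R^p\to\mathbb R^p$. The method sets $u^{k+1}=u^k+\alpha_kv^k$, where

$$\Phi(u^k)+\Phi'(u^k)v^k=0, \tag{2}$$

and $\alpha_k$ is the largest $\alpha\in\{1,\theta,\theta^2,\dots\}$ satisfying the Armijo test

$$\|\Phi(u^k+\alpha v^k)\|\le(1-\sigma\alpha)\|\Phi(u^k)\|. \tag{3}$$

Here $\sigma,\theta\in(0,1)$, and norms are Euclidean. Near a nonsingular solution the linesearch becomes inactive. Our subject is what it does near a solution $\bar u$ with singular $\Phi'(\bar u)$.

We need some standard terminology. A set $U$ is *starlike* with respect to $\bar u$ if it contains the segment $(\bar u,u]$ whenever it contains $u$. A unit vector is an *excluded direction* if the ray from $\bar u$ along it misses $U$. The set is *asymptotically dense* if the other directions form an open dense subset of the sphere. The mapping $\Phi$ is *2-regular* at $\bar u$ in a direction $v$ if $\Phi'(\bar u)+\Pi\Phi''(\bar u)[v]$ is nonsingular, where $\Pi$ projects orthogonally onto $(\operatorname{im}\Phi'(\bar u))^\perp$. We call the solution 2-regular if this holds for some nonzero $v\in\ker\Phi'(\bar u)$.

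Griewank [7] proved that the pure Newton method converges to a 2-regular solution with ratio $1/2$, from an asymptotically dense starlike set. This pattern underlies acceleration by extrapolation [8] and the theory of attraction to critical solutions [10]. Fischer, Izmailov and Solodov [5] showed that the linesearch preserves the pattern: if $\sigma<3/4$, then from a set of the same kind the unit step is eventually always accepted. Related results under 2-regularity assumptions are in [4, 6].

Two questions remain. Is the linesearch still harmless when 2-regularity fails, as the experiment in [5, Example 5] might suggest? And at a 2-regular solution, does a typical convergent run started far away behave like one started in the starlike set? We answer both in the negative.

Suppose that $\Phi'(\bar u)$ has corank one. Then 2-regularity means that $\bar u$ has multiplicity $m=2$. For finite $m\ge4$, we assume that a scalar $\beta$, formed from the second derivative, is nonzero. This condition is generic among such solutions. Some of the results also need

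$$m\,\theta(1-\sigma)>1. \tag{4}$$

This holds for every $m\ge4$ if $\theta\ge1/2$ and $\sigma<1/2$, and so for the values $\theta=0.5$, $\sigma=0.01$ used in [5]. The main results are as follows.

- **All convergent runs (Theorem 1).** A run converging to $\bar u$ either is *exceptional*, in which case it reduces the residual quadratically infinitely often, or has $\alpha_k\to0$ and converges sublinearly. In the second case, (4) implies that the error has exact order $k^{-1/(m-3)}$. It also implies that $\beta y^{m-1}>0$ eventually, where $y$ is the coordinate along the null space.
- **Local behavior (Theorem 2).** There is an open set adjacent to $\bar u$ on which the sign of $\beta y^{m-1}$ decides the outcome. If it is positive, the method converges sublinearly. If it is negative and (4) holds, the method stalls at a non-solution, unless it jumps out of a fixed neighborhood. For $p=2$, or under a definiteness condition, a corresponding alternative holds on an asymptotically dense starlike set.
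- **Almost every starting point (Theorem 3).** Let $\Phi$ be analytic. For $p=2$, and under two further open conditions for $p>2$, exceptional runs start from a null subset of $\mathbb R^p$. If also $m$ is odd, $\beta<0$ and (4) holds, then $\bar u$ is found from almost no starting point.

The second question is settled by Example 2.

Informally, the mechanism is this. One expects iterates with tiny stepsizes to follow the Newton flow, along which $\Phi(u)$ keeps its direction. But backtracking returns a step whose second-order error is a fixed fraction of its first-order gain, however short that step is. Near $\bar u$ all these errors point the same way. They turn the residual towards a fixed direction, and this can drive the iterates onto the set where the Jacobian is singular.

Several earlier results are related. Convergence of linesearch Newton methods to singular nonstationary points goes back to Powell [13] and was analyzed by Byrd, Marazzi and Nocedal [1]. Rejection of good steps because of curvature is the Maratos effect [12], and the tendency of residual-based damping to take short steps on ill-conditioned problems is well known [3]. What is new here, to our knowledge, is that a generic singular solution forces such behavior, with an exact rate, and under the conditions above for almost every starting point.

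For the pure Newton method, linear rates at higher multiplicities were obtained in [2, 7] when certain lower-order derivatives vanish. Griewank and Osborne [9] studied irregular singularities, where a parameter decides between convergence with ratio about $2/3$, divergence and chaos. Yamagishi [14] described quadratically convergent Newton sequences at multiple roots in two variables; our exceptional runs correspond to these. Finally, superlinear convergence at corank-one solutions is attainable with first derivatives by a homotopy endgame [11]. The failure studied here therefore belongs to the algorithm.

Section 2 introduces coordinates and the number $\beta$. Section 3 gives two examples and the basic stepsize estimates. Section 4 treats convergent runs, and Section 5 treats starting points. Section 6 gives a partial result for $m=3$.

## 2 Preliminaries

We write $\asymp$ when each side is $O$ of the other. Let $p\ge2$ and $\operatorname{rank}\Phi'(\bar u)=p-1$. The method commutes with affine changes of variables and with orthogonal transformations of the values of $\Phi$. We may therefore write $u=(x,y)$ and $\Phi=(G,g)$ in $\mathbb R^{p-1}\times\mathbb R$, with

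$$\bar u=0,\qquad G'(0)=(I\ \ 0),\qquad g'(0)=0.$$

The null space is spanned by $\bar v=(0,1)$. Put $z=G(u)$. Then $(z,y)$ are local coordinates, and $g(u)=\psi(z,y)$ with $\psi'(0)=0$.

The *multiplicity* $m$ of the solution is the order of vanishing at $0$ of $h(y)=\psi(0,y)$. Since $h''(0)=g_{yy}(0)$, the solution is 2-regular exactly when $m=2$. If $m$ is finite, we rescale $y$ and possibly change the sign of $g$, so that

$$h(y)=y^m+O(|y|^{m+1}). \tag{5}$$

The solution is then isolated and singular, hence critical in the sense of [10]. If $m$ is odd, the intermediate value theorem shows that it survives every small perturbation of the right-hand side of (1). Define

$$\kappa=\tfrac12G_{yy}(0),\qquad b=g_{xy}(0)=\psi_{zy}(0),\qquad \beta=\langle b,\kappa\rangle. \tag{6}$$

**Assumption 1** The solution has corank one and finite multiplicity $m\ge3$, and $\beta\ne0$.

The vector $\kappa$ measures the curvature of the curve $G=0$, and $b$ couples $z$ to the last equation. The condition $\beta\neq0$ is generic: adding multiples of $y^2$ to $G$ and of $yz_i$ to $\psi$ varies $\kappa$ and $b$ freely without changing $h$. (In [5, Example 5], $\kappa=0$.) Under Assumption 1,

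$$e:=\tfrac12\Phi''(0)[\bar v,\bar v]=(\kappa,0)\ne0 .$$

Throughout, $f=\|\Phi(u)\|$ and $r=|y|$, and $v=(\xi,\eta)$ is the Newton direction at $u$. We also put

$$N=\psi-\langle\psi_z,z\rangle,\qquad D=\psi_y,\qquad q(z)=\tfrac12\psi_{zz}(0)[z,z].$$

**Lemma 1** *Under Assumption 1, for $u$ near $0$,*

$$f\asymp\|z\|+r^m. \tag{7}$$

*The matrix $\Phi'(u)$ is nonsingular if and only if $D\ne0$, and then*

$$\eta=-N/D,\qquad \xi=O(\|z\|+\|u\||\eta|). \tag{8}$$

*Moreover,*

$$N=y^m(1+O(r))-q(z)+O(\|z\|^2\|u\|), \tag{9}$$

$$D=my^{m-1}(1+O(r))+\langle b,z\rangle+O(\|z\|\|u\|), \tag{10}$$

$$D_z=b+O(\|u\|),\qquad D_y=h''(y)+O(\|z\|). \tag{11}$$

*Proof* We have $g=h(y)+O(\|z\|\|u\|)$, which gives (7). By the chain rule, (2) is equivalent to $G'(u)v=-z$ and $D\eta=-N$. Since $G_x=I+O(\|u\|)$ and $G_y=O(\|u\|)$, this gives the nonsingularity criterion and (8). The remaining formulas are Taylor expansions in $z$, combined with (5). □

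## 3 Linesearch in a curved valley

We consider the algorithm of [5], stopping it if the Jacobian is singular.

**Algorithm 1** Given $u^0\in\mathbb R^p$ and $\sigma,\theta\in(0,1)$, repeat for $k=0,1,\dots$:

1. Stop if $\Phi(u^k)=0$ or $\Phi'(u^k)$ is singular.
2. Solve (2) for $v^k$.
3. Let $\alpha_k$ be the largest $\alpha\in\{1,\theta,\theta^2,\dots\}$ satisfying (3).
4. Set $u^{k+1}=u^k+\alpha_kv^k$.

A *run* is an infinite sequence generated in this way. For a single step we drop the index and write $u^+=u+\alpha v$. By (2), for every $t>0$,

$$\Phi(u+tv)=(1-t)\Phi(u)+t^2\int_0^1(1-\tau)\Phi''(u+\tau tv)[v,v]\,d\tau. \tag{12}$$

For $y\ne0$ put $\nu=-\eta/y$, so that $y^+=(1-\alpha\nu)y$. The test (3) and Bernoulli's inequality give, for every $\gamma\ge1$,

$$\gamma\nu\le\sigma\quad\Longrightarrow\quad f^+/(r^+)^\gamma\le f/r^\gamma. \tag{13}$$

In our first example, full steps and infinitesimal steps both succeed, while Armijo steps fail.

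*Example 1* Let $\Phi(x,y)=(z,\ yz+y^5)$, where $z=x-y^2$. This mapping is proper and onto. Its only zero is the origin, where $m=5$ and $\beta=-1$. A direct computation shows that $\|\Phi\|^2$ has no other stationary point.

The region $z>0$ is mapped diffeomorphically onto a half-plane. Hence the Newton flow, defined by $\Phi(u(t))=\exp(-t)\Phi(u^0)$, converges to $0$ from every point of this region.

The pure Newton step is

$$\eta=-\frac{y^5}{z+5y^4},\qquad z^+=-\eta^2 .$$

If $y\neq0$ is small and $|z|\le r^5$, then $y^+=\frac45y(1+O(r))$ and $|z^+|\asymp r^2$. The next step changes $y$ by $O(r^3)$ and makes $z=O(r^6)$, which restores the initial inequality. From $u^0=td$ with $d_1d_2\ne0$, one step gives $y=td_2+O(t^4)$ and $z=O(t^8)$. Thus the pure method converges with two-step ratio $4/5$ from an asymptotically dense starlike set.

Nevertheless, Theorem 3 below shows that if $5\theta(1-\sigma)>1$, then Algorithm 1 fails to find the solution from almost every point of the plane.

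The next example shows that even at a 2-regular solution, the local result of [5] need not describe typical runs started far away.

*Example 2* Let $p=3$ and

$$\Phi(x,y,w)=(z,\ yz+y^5+w^2,\ yw),\qquad z=x+y^2 .$$

The only solution is $0$, and the null space is $\{x=0\}$. The mapping is 2-regular in every null direction with nonzero $w$-component. Put

$$V=\{u:\ z>0,\ 2w^2<|y|^5\}.$$

In a ball of radius $R\ge1$ about $0$, this set contains all points with $|y|>2\sqrt R$. So $V$ has density one at infinity. *For all $\sigma,\theta$ and every $u^0\in V$, Algorithm 1 converges to $0$ with $\alpha_k\to0$, and $\|u^k\|\ge c/k$ for some $c>0$ and all $k\geq1$.*

Indeed, with $r=|y|$, one step is given by

$$y^+=(1-\alpha\nu)y,\qquad z^+=(1-\alpha)z+\alpha^2\nu^2y^2,\qquad w^+=(1-\alpha(1-\nu))w,$$

$$\nu=\frac{y^5-w^2}{5y^5+yz-2w^2}.$$

The denominator is $\det\Phi'(u)$, and on $V$ its modulus is at least $4r^5$. On $V$ we also have $0<\nu\le1/4$ and $\nu\asymp(1+z/r^4)^{-1}$. Thus $r$ decreases. Since $1-\nu\ge3\nu$, the ratio $|w|/r^3$ does not increase. Hence $V$ is invariant, and $z\le f=O(z+r^4)$ along the run.

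If $r_k\not\to0$, the iterates and the Newton directions are bounded. The stepsizes are then bounded away from zero, so $f_k\to0$. This contradicts the bound $f\ge r^5/2$, valid on $V$. Thus $r_k\to0$.

By (13), the ratio $f/r^4$ does not increase when it is large. It also grows by at most $(4/3)^4$ in any step, so it is bounded. Therefore $u^k\to0$ and $\nu_k\asymp1$. Finally, $\alpha^2\nu^2r^2\le z^+=O(r^4)$ gives $\alpha_k=O(r_k)$, and so $1/r_{k+1}-1/r_k=O(1)$. This proves the claim.

We return to the setting of Section 2. For a step of Algorithm 1, put

$$s=\alpha\eta,\qquad \lambda=\frac{\alpha\eta^2\|e\|}{f}.$$

The number $\lambda$ compares the second-order error of the step with its first-order gain $\alpha f$.

**Lemma 2** *Under Assumption 1, the following hold uniformly as $\|u\|+\|u^+\|+f/|\eta|\to0$.*

*(a) $\Phi(u^+)=(1-\alpha)\Phi(u)+s^2(e+o(1))$, and $s^2=O(f)$.*

*(b) If $\alpha<1$, then $\lambda\ge\theta(1-\sigma)-o(1)$.*

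*(c) If $\alpha<1$ and $\langle\Phi(u),e\rangle\le-\frac12f\|e\|$, then $s^2\asymp f$.*

*(d) If the angle between $\Phi(u)$ and $e$ also tends to zero, then*

$$f^+=f\bigl(1-\alpha+\alpha\lambda(1+o(1))\bigr),\qquad \lambda\le1-\sigma+o(1).$$

*Proof* By (8), $v=\eta(\bar v+o(1))$. For $t=\alpha$ and $t=\alpha/\theta$ we have $tv\to0$, so (12) becomes

$$\Phi(u+tv)=(1-t)\Phi(u)+w_t,\qquad w_t=t^2\eta^2(e+o(1)).$$

Since $f^+\le f$, we have $\|w_\alpha\|\le2f$. This proves (a).

If $\alpha<1$, the trial value $t=\alpha/\theta\le1$ was rejected:

$$\|(1-t)\Phi(u)+w_t\|>(1-\sigma t)f\ge(1-t)f .$$

The triangle inequality gives $\|w_t\|>(1-\sigma)tf$, which is (b). Under the hypothesis of (c), squaring the display gives

$$\|w_t\|^2\ge-2(1-t)\langle\Phi(u),w_t\rangle\ge\tfrac12(1-t)f\|w_t\| .$$

The two lower bounds on $\|w_t\|$ together prove (c).

In (d), the two terms of (a) are asymptotically parallel, so $f^+=(1-\alpha)f+\|w_\alpha\|(1+o(1))$. Comparison with (3) bounds $\lambda$. □

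## 4 Asymptotic rejection of the unit stepsize

Call a run converging to $0$ *exceptional* if

$$\liminf_{k\to\infty}\|v^k\|/f_k<\infty .$$

By (12), such a run takes infinitely many unit steps with $f_{k+1}=O(f_k^2)$. For a nonexceptional run, (8) gives $f_k/|\eta_k|\to0$, so Lemma 2 applies. We first show that its residual has a limiting direction, which does not depend on the run.

**Lemma 3** *Let Assumption 1 hold with $m\ge4$. Along every nonexceptional run converging to $0$,*

$$\Phi(u^k)/f_k\to e/\|e\|,\qquad f_k=o(r_k^{m/2}).$$

*Proof* Write $F_k=\Phi(u^k)$. We claim that

$$F_k/f_k\to\pm e/\|e\|\quad\Longrightarrow\quad f_k=o(r_k^{m/2}). \tag{14}$$

Indeed, $\beta\ne0$ then gives $|\langle b,z_k\rangle|\asymp f_k$. If $r_k^{m/2}=O(f_k)$ along a subsequence, then $|D_k|\asymp f_k$ and $N_k=O(f_k^2)$ along it, by (9) and (10). Hence $\eta_k=O(f_k)$, which is excluded.

By Lemma 2(a), $F_{k+1}=(1-\alpha_k)F_k+s_k^2e_k$ with $e_k\to e$. If $\alpha_j=1$, every later $F_k$ is a nonnegative combination of $e_j,\dots,e_{k-1}$. So the lemma holds if there are infinitely many unit steps.

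Otherwise, $\alpha_k\le\theta$ for all $k\ge j$, for some $j$. With $A_k=\prod_{i=j}^{k-1}(1-\alpha_i)$ and $c_i=s_i^2/A_{i+1}$,

$$F_k/A_k=F_j+\sum_{i=j}^{k-1}c_ie_i .$$

If $\sum c_i=\infty$, the lemma follows. Suppose instead that the sum is finite, so that $F_k/A_k$ has a limit $F_*$.

If $F_*\ne0$, then $c_i\ge\alpha_i\lambda_if_i/(\|e\|A_i)$ and Lemma 2(b) give $\sum\alpha_i<\infty$. Then $A_k$ has a positive limit, contradicting $F_k\to0$.

If $F_*=0$, then $F_k/A_k=-\sum_{i\ge k}c_ie_i$, and so $F_k/f_k\to-e/\|e\|$. By Lemma 2(c), $s_k^2\asymp f_k$. Taking the inner product of the recurrence with $-e$ shows that $\limsup f_{k+1}/f_k<1$. Therefore

$$r_k\le\sum_{i\ge k}|s_i|=O(f_k^{1/2}).$$

Since $m\ge4$, this contradicts (14). □

We can now describe all nonexceptional convergent runs. The constants may depend on the run.

**Theorem 1** *Let Assumption 1 hold with $m\ge4$, and let $\{u^k\}$ be a nonexceptional run converging to $0$.*

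*(a) We have $\alpha_k\to0$ and $\|u^{k+1}\|/\|u^k\|\to1$. For some $c>0$, $\|u^k\|\ge ck^{-1/(m-3)}$ for all $k\geq1$.*

*(b) If (4) holds, then $\beta y_k^{m-1}>0$ for all large $k$, and*

$$\|u^k\|\asymp k^{-1/(m-3)},\qquad \alpha_k\asymp1/k .$$

*In particular, no such run exists if (4) holds, $m$ is odd and $\beta<0$.*

*Proof* All statements below are for large $k$. By Lemmas 2(a) and 3, $s_k=O(f_k^{1/2})=o(r_k)$. Thus $y_k$ has constant sign and $\alpha_k\nu_k\to0$. Also $u^k=y_k(\bar v+o(1))$, so $\|u^{k+1}\|/\|u^k\|\to1$. Put

$$X_k=f_k/r_k^{m-1},\qquad \varsigma=\operatorname{sgn}(\beta y_k^{m-1}).$$

From (9), (10) and Lemma 3,

$$\nu_k=(1+o(1))\frac{y_k^{m-1}}{D_k},\qquad \frac{D_k}{y_k^{m-1}}=m+o(1)+\varsigma X_k\Bigl(\frac{|\beta|}{\|e\|}+o(1)\Bigr). \tag{15}$$

Hence there is $X^*$ such that $X_k\ge X^*$ implies $(m-1)|\nu_k|\le\sigma$. In that case $X_{k+1}\le X_k$ by (13). Since always $X_{k+1}\le2X_k$, the sequence $\{X_k\}$ is bounded. Consequently $D_k=O(r_k^{m-1})$. As $|\eta_k|\asymp r_k^m/|D_k|$, Lemma 2(d) gives

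$$\alpha_k=O(f_k/\eta_k^2)=O(D_k^2/r_k^{m+1})=O(r_k^{m-3}),\qquad s_k=O(|D_k|/r_k)=O(r_k^{m-2}). \tag{16}$$

Thus $\alpha_k\to0$ and $r_{k+1}^{3-m}-r_k^{3-m}=O(1)$. This proves (a).

We next show that the run cannot cross the set $D=0$. By Lemma 2(a),(d) and (16),

$$z_{k+1}-z_k=O(\alpha_kf_k)=O(D_k^2/r_k^2)=O(r_k^{m-3}|D_k|).$$

By (11), $D_y=O(r_k^{m-2})$ on the segment joining $(z_k,y_k)$ and $(z_{k+1},y_{k+1})$. Therefore

$$D_{k+1}-D_k=O(\|z_{k+1}-z_k\|+r_k^{m-2}|s_k|)=O(r_k^{m-3}|D_k|)=o(|D_k|).$$

So $D_k$ has constant sign, and by (15) so does $\nu_k$. Since $r_k\to0$, it follows that

$$\nu_k>0,\qquad \sum\alpha_k\nu_k=\infty. \tag{17}$$

Lemma 2(b),(d) now gives

$$\log\frac{X_{k+1}}{X_k}\ge\alpha_k\bigl((m-1)\nu_k-1+\theta(1-\sigma)-o(1)\bigr).$$

Under (4), we can choose $\nu_*\in(0,1/m)$ with $(m-1)\nu_*>1-\theta(1-\sigma)$. Then for some $c>0$,

$$\nu_k\ge\nu_*\quad\Longrightarrow\quad\log(X_{k+1}/X_k)\ge c\,\alpha_k\nu_k. \tag{18}$$

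If $\varsigma=-1$, then (15) and $\nu_k>0$ give $\nu_k\ge1/m-o(1)\ge\nu_*$. By (17) and (18), $X_k\to\infty$, a contradiction. Hence $\varsigma=1$.

By (15) and (18), $X_k$ increases whenever it is below some fixed positive level. Since $X_{k+1}/X_k\to1$, we get $X_k\asymp1$, and so $\nu_k\asymp1$. Also $\lambda_k\asymp1$, whence $\alpha_k\asymp r_k^{m-3}$. Thus $r_{k+1}^{3-m}-r_k^{3-m}\asymp1$, which proves (b). □

The pattern established in [5] occurs along no run at all, exceptional or not.

**Corollary 1** *Let Assumption 1 hold with $m\ge4$. No run converging to $0$ has both $\alpha_k=1$ for all large $k$ and $\inf_k\|u^{k+1}\|/\|u^k\|>0$.*

*Proof* For such a run, $f_{k+1}=O(\|v^k\|^2)=O(\|u^{k+1}\|^2)$. Hence $\|u^k\|\asymp r_k$ and $f_k=O(r_k^2)$. Also $\eta_k^2=O(f_k)$, because Lemma 2(a) applies whenever $\eta_k^2\ge f_k$. Since $f_{k+1}\le(1-\sigma)f_k$, summation gives $r_k=O(f_k^{1/2})$. Thus $f_k\asymp r_k^2$, and $f_{k+1}/f_k$ is bounded away from zero. The run is therefore nonexceptional, contradicting Theorem 1(a). □

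*Remark 1* For $p=2$ and $m\geq4$, no other monotone stepsize rule restores a linear rate. Consider a nonexceptional sequence converging to $0$, with arbitrary $\alpha_k\in(0,1]$ and nonincreasing $f_k$. Lemma 2(a) still holds. Since $|bz|\asymp|z|$, the argument for (14) gives $f_k=o(r_k^{m/2})$. If $f\le r^{2m/3}$, then $s=O(r^{m/3})$. Otherwise $|D|\asymp f$, and $|s|\le|\eta|=O(r^m/f)=O(r^{m/3})$. Hence $r_k\ge ck^{-3/(m-3)}$ for large $k$.

## 5 Domains of slow convergence and of stalling

In this section $\mathcal B$ is a sufficiently small closed ball about $0$. We say that Algorithm 1 *stalls* if it stops at, or converges to, a non-solution with singular Jacobian.

No such point in $\mathcal B$ is stationary for $\|\Phi\|^2$. Indeed, stationarity at a non-solution means $z=-g\psi_z$ and $D=0$. The first equation gives $z=O(r^m)$, and then (10) forces $u=0$.

**Lemma 4** *Under Assumption 1, every run contained in $\mathcal B$ converges. If its limit $u^*$ is not $0$, then $\Phi'(u^*)$ is singular and $\langle\Phi(u^*),e\rangle\ge-\frac12\|\Phi(u^*)\|\|e\|$.*

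*Proof* If $f_k\to0$, then $u^k\to0$ by (7). Otherwise $\sum\alpha_k<\infty$ by (3), so the unit step is eventually always rejected. By (8) and (12), this forces $f_k=O(\eta_k^2)$, with a constant independent of the run. Hence $f_k/|\eta_k|$ is small, and Lemma 2 applies.

Taking inner products with $e$ in Lemma 2(a) and summing gives $\sum s_k^2<\infty$. Thus $\Phi(u^k)$ converges and $u^{k+1}-u^k\to0$. The accumulation points therefore form a connected subset of one fiber of $\Phi$. Fibers in $\mathcal B$ are finite by Rolle's theorem, since $\partial_y^m\psi\ne0$ near $0$. So the run converges.

Lemma 2(b) and $\alpha_k\to0$ give $|\eta_k|\to\infty$, so $\Phi'(u^*)$ is singular. The last assertion follows from Lemma 2(c) and $s_k\to0$. □

Some of the following results use one more hypothesis.

**Assumption 2** Either $p=2$, or the quadratic form $d\mapsto\langle b,G''(0)[d,d]\rangle$ on $\mathbb R^p$ is definite.

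Fix $c\in(0,|\beta|/(2\|\kappa\|)]$ and define the convex cone

$$\mathcal C=\{z:\ \operatorname{sgn}(\beta)\langle b,z\rangle\ge c\|z\|\}.$$

It contains $\kappa$ in its interior. Write $\pm\mathcal C$ for $\mathcal C\cup(-\mathcal C)$; for $p=2$ this is the whole line. In the definite case, we take $c$ so small that $G''(u)[d,d]\in\mathcal C$ for all $d$ and all $u\in\mathcal B$. By (12), a unit step in $\mathcal B$ then puts $z$ in $\mathcal C$, and later steps in $\mathcal B$ keep it there.

Let $m\ge4$, and put

$$a=\frac{m+1}{2},\qquad X=\frac{f}{r^{m-1}},\qquad H=\{u\in\mathcal B:\ 0<f\le r^a\}.$$

Note that $2<a<m-1$.

**Lemma 5** *Let Assumption 1 hold with $m\ge4$.*

*(a) If $u\in H$ and $D\neq0$, then $f/|\eta|=O(r)$. Suppose also that $u^+\in\mathcal B$, and that $X\le1$ or $z\in\pm\mathcal C$. Then $u^+\in H$, and $y^+$ has the sign of $y$.*

*(b) If $0\ne u\in\mathcal B\setminus H$ and $z\in\pm\mathcal C$, then $\|z\|\asymp f\asymp|D|$ and*

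$$\|v\|=O(f+r^m/f)=O(f^{3/5}).$$

*The unit step is accepted, and $f^+=O(f^{6/5})$.*

*Proof* On $H$, (9) and (10) give $N=y^m(1+O(r))$ and $D=O(r^a)$. Hence $f/|\eta|=O(r^{2a-m})=O(r)$. By Lemma 2(a), $s=O(r^{a/2})=o(r)$, so $y$ keeps its sign.

There is $X^*>1$ such that $X\ge X^*$ and $z\in\pm\mathcal C$ imply $a|\nu|\le\sigma$. In that case $u^+\in H$ by (13). If $X\le X^*$, then $f^+\le X^*r^{m-1}\le(r^+)^a$. This proves (a).

In (b), $r^{m-1}=o(f)$, so (7) and (10) give $\|z\|\asymp f\asymp|D|$. The bounds on $v$ follow from (8), (9) and $m/a-1\ge3/5$. The rest follows from (12). □

For $u=(x,y)$ with $\langle b,x\rangle\ne0$, define

$$\pi(u)=y+q(x)/\langle b,x\rangle .$$

**Theorem 2** *Let Assumption 1 hold with $m\ge4$.*

*(a) There are $\varepsilon,\delta>0$ such that the following holds whenever $\|u^0\|<\varepsilon$ and $\|\Phi(u^0)\|<\delta|y_0|^{m-1}$. If $\beta y_0^{m-1}>0$, Algorithm 1 generates a nonexceptional run converging to $0$. If $\beta y_0^{m-1}<0$ and (4) holds, it stalls or leaves $\mathcal B$.*

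*(b) Under Assumption 2, there is an asymptotically dense set $U$, starlike with respect to $0$, such that the following holds for $u^0\in U$. If $\beta\pi(u^0)^{m-1}>0$ and the algorithm generates a run in $\mathcal B$, that run is nonexceptional and converges to $0$. If $\beta\pi(u^0)^{m-1}<0$ and (4) holds, the algorithm stalls or leaves $\mathcal B$.*

*Proof* (a) Choose $\delta_1\in(0,1]$ so that $X\le\delta_1$ implies

$$D/y^{m-1}\ge m-\tfrac12,\qquad 0<\nu\le\frac1{m-1}. \tag{19}$$

As long as the iterates stay in $H$, Lemma 2(a) gives

$$\Phi(u^k)=A_k\Phi(u^0)+B_k\tilde e_k,\qquad A_{k+1}=(1-\alpha_k)A_k,\qquad B_{k+1}=(1-\alpha_k)B_k+s_k^2 .$$

Here $A_0=1$, $B_0=0$, and $\tilde e_k$ is uniformly close to $e$. Fix $K$ so large that

$$B_k\ge KA_kf_0 \tag{20}$$

implies $z_k\in\mathcal C$. Once (20) holds, it persists. Put $\delta=\delta_1/(1+2K\|e\|)$.

While (20) fails, we have $X_k\le\delta_1$. Indeed, if this holds at all earlier indices, then (19) and Bernoulli's inequality give $r_k^{m-1}\ge A_kr_0^{m-1}$, whereas $f_k\le(1+2K\|e\|)A_kf_0$. By induction and Lemma 5(a), as long as the iterates remain in $\mathcal B$, they lie in $H$, keep the sign of $y_0$, and satisfy $X_k\le\delta_1$ or $z_k\in\mathcal C$.

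Suppose that $\beta y_0^{m-1}>0$. Then (10) gives (19) for $z_k\in\mathcal C$ as well. So $r_k$ decreases, $v^k=O(r_k)$, and for small $\varepsilon$ we obtain a run in $\mathcal B$. By (19), its limit cannot be a nonzero singular point. Lemma 4 gives $u^k\to0$, and the run is nonexceptional by Lemma 5(a).

Suppose that $\beta y_0^{m-1}<0$, that (4) holds, and that the iterates stay in $\mathcal B$. If the algorithm stops, it stalls. Otherwise Theorem 1(b) excludes convergence to $0$, and it stalls by Lemma 4.

(b) Let $d=(d_1,d_2)$ be a unit vector with $\langle b,d_1\rangle\ne0$ and $\pi(d)\ne0$. Such vectors form an open dense subset of the sphere. For $u^0=td$ with small $t>0$, Lemma 1 gives $f_0\asymp t$ and $v^0=O(t)$. So the unit step is accepted, and

$$f_1=O(t^2),\qquad y_1=t\pi(d)+O(t^2).$$

From then on $z_k\in\pm\mathcal C$. By Lemma 5(b), the steps taken outside $H$ reduce $f$ superlinearly and have total length $O(t^{6/5})$. Hence the iterates enter $H$ with $y$ having the sign of $\pi(d)$. By Lemma 5(a), they stay there with that sign as long as they remain in $\mathcal B$. Let $U$ consist of these points $td$, with $0<t\le t(d)$.

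For the negative sign, the conclusion follows as in (a). For the positive sign in the definite case, $z_k\in\mathcal C$, and it again follows as in (a).

It remains to treat the positive sign when $p=2$. A nonzero limit would have $D=0$, so $bz=-my^{m-1}(1+o(1))$ there. Then $\kappa z<0$ and $g=o(|z|)$. The residual would thus be almost opposite to $e$, contradicting Lemma 4. □

Since $\pi$ is odd, the negative sign in (b) occurs for half of the directions when $m$ is even. It occurs for almost all directions when $m$ is odd and $\beta<0$. If $\|\Phi\|$ is bounded away from zero outside $\mathcal B$, as in Example 1, then iterates started close to $0$ cannot leave $\mathcal B$.

*Remark 2* Condition (4) is sharp up to the factor $\theta$. If $m(1-\sigma)<1$, then $0<(m-1)\nu\le\sigma$ whenever $X$ and $r$ are small. By (13), $X$ stays small. The proof of (a) then gives a nonexceptional run converging to $0$, for either sign of $y_0$. This requires $\sigma>3/4$, for which the unit step is rejected already on $\Phi(u)=u^2$ [5, Example 1].

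We finally show that exceptional runs are rare.

**Lemma 6** *Let Assumptions 1 and 2 hold with $m\ge4$. There is a set $E$ of Lebesgue measure zero that every exceptional run enters. Each such run eventually takes only unit steps and converges Q-quadratically.*

*Proof* An exceptional run takes arbitrarily late unit steps, so eventually it lies in $\mathcal B$ with $z_k\in\pm\mathcal C$. After that it never enters $H$, since Lemma 5(a) would make it nonexceptional. By Lemma 5(b), it takes unit steps, and

$$r_k\le\sum_{i\ge k}|\eta_i|=O(f_k^{3/5}).$$

Hence $r_k^m=O(f_k^2)$, and the same lemma gives $v^k=O(f_k)$. It follows that $f_{k+1}=O(f_k^2)$ and $\|u^k\|\asymp f_k\asymp|\langle b,z_k\rangle|$, with constants independent of the run.

Fix a suitably large $K$ and then a small $\varepsilon>0$. Every exceptional run enters the Borel set $E$ of points whose pure Newton sequence satisfies

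$$0<\|z_k\|+r_k\le\min\{K|\langle b,z_k\rangle|,\ \varepsilon_k\}\quad\text{for all }k,\qquad \varepsilon_k=2^{-k}\varepsilon .$$

Put $\rho=\|z\|+r$. The region $0<\rho\le K|\langle b,z\rangle|$ consists of two convex cones in the coordinates $(z,y)$. On them, near $0$, we have $|D|\asymp\rho$ and

$$N,N_y=O(\rho^2),\qquad N_z,D_y=O(\rho),\qquad D_z=O(1).$$

So $\eta,\eta_y=O(\rho)$ and $\eta_z=O(1)$. Thus $v=O(\rho)$ has bounded derivatives. By (12), $z^+=O(\rho^2)$ has derivatives $O(\rho)$.

For two sequences starting in $E$, put $Z_k=\|z_k-z_k'\|$ and $Y_k=|y_k-y_k'|$. For some $C$ independent of $\varepsilon$,

$$Z_{k+1}\le C\varepsilon_k(Z_k+Y_k),\qquad Y_{k+1}\ge Y_k-C(Z_k+\varepsilon_kY_k).$$

For points in the same cone, this follows from the derivative bounds. For points in different cones, it follows from $\rho_k+\rho_k'=O(Z_k)$ and the bounds on $\eta$ and $z^+$. For small $\varepsilon$ we obtain

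$$Y_{k+1}-2CZ_{k+1}\ge\bigl(1-(C+2C^2)\varepsilon_k\bigr)(Y_k-2CZ_k).$$

If $Z_0=0<Y_0$, this contradicts $Y_k\to0$. So $E$ meets each line $z=\text{const}$ at most once, and it is null by Fubini's theorem. □

**Theorem 3** *Let $\Phi$ be real analytic on $\mathbb R^p$, and let Assumptions 1 and 2 hold with $m\ge4$. If $p>2$, assume also that the matrix $\Phi''(0)[\bar v]$ is nonsingular. Then for almost every $u^0\in\mathbb R^p$, Algorithm 1 generates a run, and if this run converges to $0$, it satisfies the conclusions of Theorem 1.*

*In particular, if $m$ is odd, $\beta<0$ and (4) holds, then the starting points from which Algorithm 1 reaches or converges to $0$ form a set of measure zero.*

*Proof* For $p=2$, $\det\Phi''(0)[\bar v]=-2\beta$, so this matrix is nonsingular in all cases. For $\alpha\in(0,1]$, define $T_\alpha(u)=u+\alpha v(u)$ wherever $\Phi'(u)$ is nonsingular. Differentiating (2) gives

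$$\Phi'(u)T_\alpha'(u)=(1-\alpha)\Phi'(u)-\alpha\Phi''(u)[v(u)]. \tag{21}$$

For small $y\ne0$, the function $D$ changes sign on the segment $z=\tau y^{m-1}b$, $|\tau|\le2m/\|b\|^2$, while $N\ne0$ there. So there are points tending to $0$ at which $|\eta|\to\infty$. Along them, the matrix (21) divided by $\eta$ tends to $-\alpha\Phi''(0)[\bar v]$.

After multiplication by $\det\Phi'(u)$, the matrix (21) is analytic on $\mathbb R^p$. We have just seen that its determinant does not vanish identically. Hence $T_\alpha$ is a local diffeomorphism outside a null set, and preimages of null sets under $T_\alpha$ are null.

The set $E$, the solution set, and the set of points with singular Jacobian are all null. Every iterate is the image of $u^0$ under one of countably many compositions of the maps $T_{\theta^j}$. So for almost every $u^0$, the iterates avoid these three sets. Lemma 6 and Theorem 1 complete the proof. □

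The additional conditions for $p>2$ are open, and they can be met in every dimension, for every $m\geq4$ and either sign of $\beta$. For instance, take $\kappa\ne0$, a small $\tau\ne0$, and

$$G=x+(\|x\|^2+y^2)\kappa+\tau yx,\qquad g=y^m\pm y\langle\kappa,G\rangle .$$

## 6 Multiplicity three

The proof of Theorem 1 uses the smallness of $r^{m-3}$. For $m=3$, the number $1/|\beta|$ can play the same role. Thus the unit step, and convergence itself, can be lost already at the mildest failure of 2-regularity.

**Proposition 1** *Let $3\theta(1-\sigma)>1$. There is $\beta_0=\beta_0(\sigma,\theta)$ with the following property. If Assumption 1 holds with $m=3$ and $|\beta|\ge\beta_0$, then for a small ball $\mathcal B$ there is an open set of starting points, with $0$ in its closure, from which no unit step is taken while the iterates remain in $\mathcal B$. From these points, Algorithm 1 converges to $0$ if $\beta>0$, and it stalls or leaves $\mathcal B$ if $\beta<0$.*

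*Proof* Put

$$M=8+\frac6\sigma,\qquad \epsilon=\frac{M(M+4)^2}{|\beta|},\qquad \mu=\frac{|\beta|f}{\|e\|r^2}.$$

We choose $\beta_0$ so that $\epsilon\le1/4$ is small in terms of $\sigma$ and $\theta$. Let $\mathcal K$ be a narrow open convex cone around $e$, and let

$$W=\{u\in\mathcal B:\ y\neq0,\ \Phi(u)\in\mathcal K,\ \mu\le M\}.$$

For a small fixed $\tau>0$, the points with $z=\tau y^2\kappa$ and small $y\neq0$ are interior to $W$. Below, $o(1)$ denotes quantities made arbitrarily small by narrowing $\mathcal K$ and then shrinking $\mathcal B$.

On $W$,

$$N=y^3(1+o(1)),\qquad D=y^2\bigl(3+\mu\operatorname{sgn}\beta+o(1)\bigr).$$

Hence $|\nu|\ge1/(M+4)$, and Lemma 2 applies to every step from $W$ into $\mathcal B$. It gives $\Phi(u^+)\in\mathcal K$ and $\alpha\nu^2=\lambda\mu/|\beta|\le M/|\beta|$. So $\alpha$, $\alpha|\nu|$ and $\alpha\nu^2$ are all at most $\epsilon$.

If $\mu\ge M/2$, then $2|\nu|\le\sigma$, and $\mu^+\le\mu$ by (13). Otherwise $\mu^+\le\mu/(1-\epsilon)^2\le M$. Thus $u^+\in W$.

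If $\beta>0$, then $D\ge2y^2$ and $0<\nu\le1/2$ on $W$. Convergence to $0$ from points of $W$ near $0$ follows as in Theorem 2(a).

If $\beta<0$, then (11) and Lemma 2(a) give

$$|D^+-D|\le(3M\alpha+8\alpha|\nu|)r^2\le(3M+8)\epsilon(1+o(1))|D|<|D| .$$

So $\nu$ has constant sign. Along a run in $W$ converging to $0$, we would have $\nu_k\ge1/3-o(1)$ and $\sum\alpha_k\nu_k=\infty$. Lemma 2(b),(d) would then give, for some $c>0$,

$$\log(\mu_{k+1}/\mu_k)\ge\alpha_k\bigl(2\nu_k-1+\theta(1-\sigma)-\epsilon-o(1)\bigr)\ge c\,\alpha_k\nu_k .$$

This contradicts $\mu_k\le M$. Lemma 4 completes the proof. □

We have not classified the case $m=3$ with moderate $\beta$. Nor do we know whether, for $p>2$, exceptional runs generically start from a null set without the definiteness in Assumption 2.

## References

1. Byrd, R.H., Marazzi, M., Nocedal, J.: On the convergence of Newton iterations to non-stationary points. Math. Program. 99, 127–148 (2004)
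2. Decker, D.W., Keller, H.B., Kelley, C.T.: Convergence rates for Newton's method at singular points. SIAM J. Numer. Anal. 20, 296–314 (1983)
3. Deuflhard, P.: Newton Methods for Nonlinear Problems. Affine Invariance and Adaptive Algorithms. Springer, Berlin (2004)
4. Fischer, A., Izmailov, A.F., Jelitte, M.: Behavior of Newton-type methods near critical solutions of nonlinear equations with semismooth derivatives. Preprint, Optimization Online (2023)
5. Fischer, A., Izmailov, A.F., Solodov, M.V.: Unit stepsize for the Newton method close to critical solutions. Math. Program. 187, 697–721 (2021)
6. Fischer, A., Izmailov, A.F., Solodov, M.V.: Accelerating convergence of the globalized Newton method to critical solutions of nonlinear equations. Comput. Optim. Appl. 78, 273–286 (2021)
7. Griewank, A.: Starlike domains of convergence for Newton's method at singularities. Numer. Math. 35, 95–111 (1980)
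8. Griewank, A.: On solving nonlinear equations with simple singularities or nearly singular solutions. SIAM Rev. 27, 537–563 (1985)
9. Griewank, A., Osborne, M.R.: Analysis of Newton's method at irregular singularities. SIAM J. Numer. Anal. 20, 747–773 (1983)
10. Izmailov, A.F., Kurennoy, A.S., Solodov, M.V.: Critical solutions of nonlinear equations: local attraction for Newton-type methods. Math. Program. 167, 355–379 (2018)
11. Karapetyants, M., Kolmogorov, V., Zapata, J.: A superlinear arclength endgame for corank-one singular polynomial systems. arXiv:2607.06329 (2026)
12. Maratos, N.: Exact penalty function algorithms for finite dimensional and control optimization problems. PhD Thesis, University of London (1978)
13. Powell, M.J.D.: A hybrid method for nonlinear equations. In: Rabinowitz, P. (ed.) Numerical Methods for Nonlinear Algebraic Equations, pp. 87–114. Gordon and Breach, London (1970)
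14. Yamagishi, Y.: On the local convergence of Newton's method to a multiple root. J. Math. Soc. Japan 55, 897–908 (2003)
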